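\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\iter}{iter}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sparse positive definite inverse preconditioning\\ with multilevel convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inverse preconditioners that consist of one sparse symmetric positive definite matrix $X$, applied without factors, levels or inner solves. We show that multilevel preconditioners can be encoded in such a matrix by a quadratic penalty, which splits the spectrum of $XA$ into two clusters. For second-order elliptic problems with $n$ unknowns, a bounded number of nonzeros per row then gives $O(\log n)$ conjugate gradient iterations per digit, which is optimal, and $O(n\log\log n)$ nonzeros give a mesh-independent rate. For every sparse, diagonally dominant and positive definite matrix, $O(n)$ nonzeros give $O((\log\log n)^3)$ iterations per digit. A sharp lower bound, valid for all sparsity patterns, shows that these rates cannot be obtained by reducing the condition number.
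\end{abstract}

\section{Introduction}

Sparse approximate inverses are attractive preconditioners because applying them takes only a matrix-vector product; see, e.g., \cite{Benzi,ChowSaad,GroteHuckle}. When the $n\times n$ matrix $A$ is symmetric positive definite (SPD), the preconditioned conjugate gradient method (PCG) asks for an approximate inverse $X$ that is SPD as well. One can enforce this with a factored form \cite{Brarda,KolYer}, or look for a single sparse matrix inside the positive definite cone. Chehab and Raydan \cite{ChehabRaydan} take the second route, by minimizing $1-\cos(XA,I)$ and dropping entries; see \cite{Venkovic} for recent iterations with the same aim, and \cite{GreenRod,Jambulapati} for the direct optimization of the condition number.

Preconditioners of this kind are generally regarded as not scalable. For the 2D Poisson matrix and a fixed level of fill-in, the condition number in \cite[Table 5]{ChehabRaydan} drops by a factor of about eight, however fine the mesh. With a local pattern, information also needs many iterations to cross the domain; see, e.g., \cite{Rude}. The known remedies give up the single sparse matrix. They use wavelet transforms \cite{BridsonTang,ChanTangWan}, a hierarchy of grids \cite{BPX}, or, for diagonally dominant matrices, triangular factors with $O(n)$ nonzeros \cite{KLPSS}. As far as we know, no single SPD matrix with $n^{1+o(1)}$ nonzeros has been shown to give $n^{o(1)}$ iterations even for the 2D Poisson matrix.

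In this work we show that one sparse SPD matrix is enough. For elliptic problems in dimension $d\le3$, we prove that the best achievable number of PCG iterations, for a fixed error reduction and $s$ nonzeros per row, is of order $\log n/\log s$ once $s$ exceeds a constant. If some rows may be long, $O(n\log\log n)$ nonzeros give a mesh-independent rate, and $O(n)$ nonzeros give $O(\log^*n)$ iterations. For every sparse diagonally dominant SPD matrix, whatever its graph and its entries, $O(n)$ nonzeros give $O((\log\log n)^3)$ iterations. For an arbitrary sparse SPD matrix, any preconditioner with linear cost and logarithmic parallel depth can be replaced by an SPD matrix with $n^{1+o(1)}$ nonzeros, losing a factor $O(\log n)$ in the iteration bound.

The usual design criteria cannot detect these preconditioners. We prove that, for elliptic problems, the smallest condition number attainable by an SPD matrix with $sn$ nonzeros is of order $(n/s)^{2/d}$. The standard estimate of the total work is therefore never below order $n^{1+1/d}$, as with no preconditioner, whereas our matrices achieve $O(n\log^*n)$.

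Our approach lets some entries of the residual play a second role, as the intermediate variables of a multilevel method, and enforces the equations of that method by a penalty. On the subspace where the penalty vanishes, $X$ has the quadratic form of the multilevel method. The remaining directions produce one narrow cluster of large eigenvalues, which PCG removes cheaply. Several ingredients have precedents. Griebel \cite{Griebel} treats the variables of all levels as unknowns of a larger system, whereas here the system is left unchanged. Encoding a circuit by quadratic penalties is the idea of Kitaev's Hamiltonian \cite{Kitaev}, and clustering by penalties is familiar from augmented Lagrangian methods \cite{GolubGreif}. Convergence bounds for two clusters are classical \cite{Axelsson}. The multilevel methods that we encode are those of \cite{BPX} and \cite{KLPSS}.

The paper proceeds as follows. Section 2 introduces the construction, establishes its convergence properties, and explains how to keep it sparse. Section 3 applies it to elliptic problems and to diagonally dominant matrices, and contains the lower bounds. Section 4 discusses the limitations of the results.

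\section{Penalty-type inverse preconditioners}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|v\|_A^2=v^TAv$, $|G|$ for the entrywise absolute value, and $\nnz(G)$ for the number of nonzeros. Logarithms are to base 2, and $c,C$ are positive constants that may change from line to line. For SPD matrices $A$ and $X$, $\kappa(XA)$ is the ratio of the extreme eigenvalues of $XA$.

For $0<\epsilon\le1/2$, let $\iter(X,\epsilon)$ be the least $k$ such that $k$ steps of PCG, in exact arithmetic, reduce the $A$-norm of every initial error by the factor $\epsilon$. Each step multiplies one vector by $A$ and one by $X$. It is known \cite{Green79} that
\begin{equation}\label{poly}
\iter(X,\epsilon)\le k\quad\Longleftrightarrow\quad
\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\operatorname{spec}(XA)}|p(\lambda)|\le\epsilon .
\end{equation}

Let $M$ be an SPD preconditioner, which in general is dense. A \emph{scheme} for $M$ consists of $D\ge1$ linear stages
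\[
y_0=r\in\R^n,\qquad y_j=R_j\,(y_0,\dots,y_{j-1}),\quad j=1,\dots,D,
\]
where tuples denote stacked column vectors, and of a symmetric matrix $B$ such that
\begin{equation}\label{scheme}
r^TMr=z(r)^TB\,z(r),\qquad z(r)=(y_0,\dots,y_D)\in\R^{n+m}.
\end{equation}
The components of $z(r)$ are the \emph{variables}. We call $D$ the \emph{depth}, $m$ the \emph{memory}, and
\[
S=\nnz(B)+m+\sum_{j=1}^D\bigl(2\nnz(R_j)+\nnz(R_j^TR_j)\bigr)
\]
the \emph{size}. We denote by $\rho\ge1$ a common upper bound for the norms $\|R_j\|$. The scheme is \emph{convex} if $B\succeq0$.

\begin{remark}\label{scaling}
For a positive diagonal matrix $Z$, replacing $A,X,M$ by $Z^{-1}AZ^{-1}$, $ZXZ$, $ZMZ$ preserves the sparsity patterns and the spectra of $XA$ and $MA$. Substituting $Zr$ for $r$ turns a scheme for $M$ into one for $ZMZ$ with the same depth, memory and size. We may therefore scale $A$ to have unit diagonal.
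\end{remark}

An index set $\cI$ is called \emph{$\eta$-independent} if $\|A_{\cI\cI}-I\|\le\eta$ after this scaling. Subsets inherit the property. We abbreviate ``symmetric, with $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$'' to SDD. Two elementary lemmas will be used throughout.

\begin{lemma}\label{indep}
Let $A$ be SPD.

{\rm(a)} There is a $0$-independent set with at least $n^2/\nnz(A)$ elements.

{\rm(b)} If $A$ is SDD and $q$ is a positive integer, every index set $\mathcal U$ has a subset $\cF$ with $|\cF|\ge|\mathcal U|/q^2$ and $\sum_{j\in\cF\setminus\{i\}}|a_{ij}|\le a_{ii}/q$ for all $i\in\cF$. This set is $(1/q)$-independent.
\end{lemma}
\begin{proof}
Part (a) is Tur\'an's theorem for the graph of $A$. For (b), visit $\mathcal U$ in increasing order, and give $i$ one of $q$ colors so as to minimize the sum of $|a_{ij}|$ over the visited $j$ of that color. Obtain a second coloring in the same way in decreasing order. Let $\cF$ be the largest of the $q^2$ classes on which both colors are constant. For $i\in\cF$, the sum in the statement is at most $q^{-1}(\sum_{j<i}|a_{ij}|+\sum_{j>i}|a_{ij}|)$. The last claim follows from Gershgorin's theorem.
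\end{proof}

\begin{lemma}\label{clusters}
Let $0<a<b\le\Lambda$ and $0<\theta\le1/2$. If the spectrum of $XA$ lies in $[a,b]\cup[(1-\theta)\Lambda,(1+\theta)\Lambda]$, then $\iter(X,\epsilon)\le k(1+j)$, where
\[
k=\left\lceil\sqrt{b/a}\,\log(2/\epsilon)\right\rceil,\qquad
j=\left\lceil\frac{\log(4\Lambda/a)}{\log(1/\theta)}\right\rceil .
\]
\end{lemma}
\begin{proof}
Let $p_0$ be the Chebyshev polynomial of degree $k$ for $[a,b]$, with $p_0(0)=1$, and set $p(\lambda)=p_0(\lambda)(1-\lambda/\Lambda)^{jk}$. On $[a,b]$ we have $|p|\le|p_0|\le2e^{-2k\sqrt{a/b}}\le\epsilon$. Since the roots of $p_0$ lie in $[a,b]$, on the second interval we have $|p|\le(2\Lambda\theta^j/a)^k\le2^{-k}\le\epsilon$. Now use (\ref{poly}).
\end{proof}

\subsection{The penalty construction}

From now on, $a$ and $b$ are the smallest and the largest eigenvalues of $MA$. The following algorithm, which we call PenInv, assigns each of the $m$ intermediate variables to an entry of the residual.

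\begin{algorithm}[H]
\caption{: PenInv (penalty encoding of a scheme for $M$)}
\begin{algorithmic}[1]
\State Given $A$ with unit diagonal, $0<\eta\le1/16$, and an $\eta$-independent set $\cI$ with $|\cI|=m$
\State {\bf Set} $E=[e_i]_{i\in\cI}\in\R^{n\times m}$ and $W=[\,I\ \ E\,]^T\in\R^{(n+m)\times n}$
\State {\bf Set} $\gamma=3\rho\|A\|^{1/2}/\eta$ and $\Gamma=\diag(I,\gamma I,\dots,\gamma^DI)$, partitioned as $z(r)$
\State {\bf Set} $\widehat R\in\R^{m\times(n+m)}$ with block rows $\gamma^{-j}[\,R_j\ \ 0\,]\Gamma$, and $K=E^T-\widehat RW$
\State {\bf Set} $\beta=2\gamma^{2D}\|B\|\,\|A\|$ and $\Lambda=\omega\beta/\eta$, where $\omega=1$ if $B\succeq0$, and $\omega=\beta/a$ otherwise
\State {\bf Set} $X=W^T\Gamma B\Gamma W+\Lambda K^TK$
\end{algorithmic}
\end{algorithm}

The entries indexed by $\cI$ occur twice in $Wr$, once as inputs and once as intermediate variables. Thus $X$ has order $n$, and no unknown is added to the system.

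\begin{lemma}\label{kernel}
The matrix $X$ is symmetric and $\nnz(X)\le S$. If $Kr=0$, then $r^TXr=r^TMr$.
\end{lemma}
\begin{proof}
We have $X=W^T\mathcal XW$, where
\begin{equation}\label{bigX}
\mathcal X=\Gamma B\Gamma+\Lambda\bigl([\,0\ \ I\,]-\widehat R\bigr)^T\bigl([\,0\ \ I\,]-\widehat R\bigr).
\end{equation}
The matrix $\widehat R^T\widehat R$ is a sum of diagonal scalings of the matrices $R_j^TR_j$, padded with zeros, and so $\nnz(\mathcal X)\le S$. Each row of $W$ has one nonzero, so each entry of $\mathcal X$ contributes to just one entry of $X$.

Write $Wr=(u_0,\dots,u_D)$, with $u_0=r$. The equation $Kr=0$ states that
\[
\gamma^ju_j=R_j\,(u_0,\gamma u_1,\dots,\gamma^{j-1}u_{j-1}),\qquad j=1,\dots,D.
\]
Hence $\Gamma Wr=z(r)$, and (\ref{scheme}) gives the result.
\end{proof}

\subsection{Convergence properties of the PenInv preconditioner}

The purpose of the scaling $\Gamma$ is to make the rows of $K$ almost $A$-orthonormal, whatever the scheme computes.

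\begin{lemma}\label{ortho}
The eigenvalues of $KAK^T$ lie in $[1-4\eta,1+5\eta]$, and $b\le\beta\le\eta\Lambda$.
\end{lemma}
\begin{proof}
Block $(j,i)$ of $\widehat R$ vanishes for $i\ge j$ and has norm at most $\rho\gamma^{i-j}$ for $i<j$. Summing over the block diagonals, and using $\gamma\ge3$ and $\|A\|\ge1$, we get
\[
\|\widehat R\|\le\frac{\rho}{\gamma-1}\le\frac{\eta}{2\|A\|^{1/2}}\le\frac12 .
\]
Since $\|W\|\le\sqrt2$, it follows that $\|\widehat RWA^{1/2}\|\le\eta$. The singular values of $E^TA^{1/2}$ lie in $[1-\eta,1+\eta]$, so those of $KA^{1/2}$ lie in $[1-2\eta,1+2\eta]$. This proves the first claim.

The vector $u=\Gamma^{-1}z(r)$ satisfies $u=(r,\widehat Ru)$, and so $\|u\|^2\le2\|r\|^2$. By (\ref{scheme}), $\|M\|\le2\gamma^{2D}\|B\|$, whence $b\le\beta$. In particular $\omega\ge1$, which gives $\beta\le\eta\Lambda$.
\end{proof}

\begin{theorem}\label{spectrum}
The matrix $X$ produced by the PenInv Algorithm is SPD. The matrix $XA$ has $n-m$ eigenvalues in $[(1-2\eta)a,\,b]$ and $m$ eigenvalues in $[(1-6\eta)\Lambda,\,(1+6\eta)\Lambda]$. Moreover, with an absolute constant $C$,
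\begin{equation}\label{count}
\iter(X,\epsilon)\le C\,\frac{\log(\Lambda/a)}{\log(1/\eta)}\,\sqrt{\kappa(MA)}\,\log(1/\epsilon).
\end{equation}
\end{theorem}
\begin{proof}
The matrix $XA$ is similar to $A^{1/2}XA^{1/2}=H+\Lambda P$, where
\[
H=A^{1/2}W^T\Gamma B\Gamma WA^{1/2},\qquad P=A^{1/2}K^TKA^{1/2}.
\]
We have $\|H\|\le\beta\le\eta\Lambda$, and $P$ has exactly $m$ nonzero eigenvalues, those of $KAK^T$. By Lemma \ref{ortho} and Weyl's inequalities, the $m$ largest eigenvalues of $XA$ lie in the second interval. By Lemma \ref{kernel},
\[
a\|v\|^2\le v^THv\le b\|v\|^2\qquad\text{for }v\in\ker P .
\]
Hence, by the Courant--Fischer theorem, the other $n-m$ eigenvalues are at most $b$.

For the lower bound, write an arbitrary vector as $v=v_0+v_1$, with $v_0\in\ker P$ and $v_1\perp\ker P$, and set $q=v_0^THv_0\ge a\|v_0\|^2$. Then
\[
|v_0^THv_1|\le(\omega\beta q)^{1/2}\|v_1\| .
\]
For a convex scheme this is the Cauchy--Schwarz inequality for $H$. Otherwise it follows from $|v_0^THv_1|\le\beta\|v_0\|\|v_1\|$ and $\omega=\beta/a$. Therefore $2|v_0^THv_1|\le2\eta q+\frac12\Lambda\|v_1\|^2$, and
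\[
v^T(H+\Lambda P)v\ \ge\ (1-2\eta)q+\left(\tfrac12-5\eta\right)\Lambda\|v_1\|^2\ \ge\ (1-2\eta)a\|v\|^2,
\]
because $(\frac12-5\eta)\Lambda\ge3\eta\Lambda\ge a$. In particular $X$ is SPD.

Finally, (\ref{count}) follows from Lemma \ref{clusters} with $\theta=6\eta$, since $\Lambda/a\ge1/\eta$ and $\log(1/(6\eta))\ge\frac13\log(1/\eta)$.
\end{proof}

With a $0$-independent set we are free to choose $\eta$, and all dependence on the coefficients of the scheme disappears from the bound.

\begin{theorem}\label{main}
Let $A$ and $M$ be SPD, and let $M$ have a scheme of depth $D$, size $S$ and memory $m\le n^2/\nnz(A)$. Then there is an SPD matrix $X$ such that, with an absolute constant $C$,
\[
\nnz(X)\le S,\qquad \iter(X,\epsilon)\le CD\sqrt{\kappa(MA)}\,\log(1/\epsilon).
\]
\end{theorem}
\begin{proof}
Use Remark \ref{scaling} and Lemma \ref{indep}(a), and take
\[
1/\eta=\max\{16,\ 3\rho\|A\|^{1/2},\ 2\|B\|\|A\|/a\}.
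\]
Then $\gamma\le\eta^{-2}$, $\beta/a\le\eta^{-4D-1}$ and $\Lambda/a\le\eta^{-8D-3}$. Apply (\ref{count}) and Lemma \ref{kernel}.
\end{proof}

\subsection{Sparse schemes}

Two obstacles stand between a fast preconditioner and a good scheme. The memory must be a small fraction of $n$, and a long row of $R_j$ may fill a large block of $R_j^TR_j$.

We first show that the restriction on the memory is mild. A \emph{linear circuit} for $M$ is a sequence of gates, each forming a linear combination of at most two inputs or earlier gates, such that every component of $Mr$ is the value of a gate. Its depth is the length of a longest path.

\begin{theorem}\label{universal}
Fix $C_0\ge1$. Let $A$ and $M$ be SPD, with $\nnz(A)\le C_0n$, and let $M$ have a linear circuit with at most $C_0n$ gates and depth at most $C_0\log n$. Then there is an SPD matrix $X$ with
\[
\nnz(X)\le n^{1+o(1)},\qquad \iter(X,\epsilon)\le C\log n\,\sqrt{\kappa(MA)}\,\log(1/\epsilon).
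\]
\end{theorem}
\begin{proof}
We use Valiant's lemma \cite{Valiant}: if an acyclic digraph has $e$ edges and all its paths have length below $2^k$, then for $0\le t\le k$ one can delete at most $te/k$ edges so that all remaining paths have length below $2^{k-t}$.

Take the least $k$ with $2^k>C_0\log n$, and $t=\lfloor k/(2C_0^2)\rfloor$. Since $e\le2C_0n$, at most $n/C_0$ edges are deleted. Let the intermediate variables be the gates at which these edges start, grouped into stages by their depth in the original circuit. Expanding any gate backwards until inputs or such variables are reached gives a combination of at most $\nu=2^{2^{k-t}}$ of them, and $\nu=n^{o(1)}$ because $2^{k-t}=o(\log n)$.

Thus $Mr=Gz(r)$, where $G$ and all $R_j$ have at most $\nu$ nonzeros per row. Let $B$ be the symmetric matrix of the form $z=(y_0,\dots,y_D)\mapsto y_0^TGz$. The size is $O(n\nu^2)$, and Theorem \ref{main} applies.
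\end{proof}

To deal with a long row we complete it to an orthogonal matrix, so that the fill cancels. The completion is an unbalanced Haar basis; see, e.g., \cite{Girardi}.

\begin{lemma}\label{haar}
A unit vector $u\in\R^k$ with no zero entry is the first row of an orthogonal matrix with at most $1+\lceil\log k\rceil$ nonzeros per column.
\end{lemma}
\begin{proof}
This is clear for $k=1$. Otherwise write $u=(\alpha_1u_1,\alpha_2u_2)$, with unit vectors $u_1,u_2$ of dimension at most $\lceil k/2\rceil$. In the direct sum of their matrices, replace the rows $(u_1,0)$ and $(0,u_2)$ by $u$ and $(\alpha_2u_1,-\alpha_1u_2)$. Each column gains one nonzero.
\end{proof}

\begin{lemma}\label{long}
Let $G$ have $p$ rows, none of them zero, and $w$ nonzeros, at most $k$ in each row. Suppose that $\|\,|G|\,\|\le\rho$ with $\rho\ge1$, and let $x$ be a vector of distinct variables of a scheme. The components of $Gx$ can be made variables by appending stages of norm at most $\rho$, in either of two ways:

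{\rm(a)} with one stage, memory $w$, and size $O(w\log(2k))$;

{\rm(b)} for any integer $\ell\ge1$, with $O(\log\log(4k))$ stages, memory at most $3(p+w/\ell)$, and size $O(\ell w)$.
\end{lemma}
\begin{proof}
The Perron--Frobenius theorem, applied to each irreducible block of $|G|^T|G|$, gives a positive vector $v$ with $|G|^T|G|v\le\rho^2v$. Set $u=|G|v$. We factor $G=UV$, with one inner index $(i,j)$ for each nonzero $g_{ij}$, by taking as the only nonzero entries
\[
U_{i,(i,j)}=\sign(g_{ij})\sqrt{|g_{ij}|v_j/u_i},\qquad V_{(i,j),j}=\sqrt{|g_{ij}|u_i/v_j}.
\]
The rows of $U$ are unit vectors with disjoint supports, and $V^TV$ is diagonal with entries at most $\rho^2$.

For (a), complete each row of $U$ on its support by Lemma \ref{haar}. This gives an orthogonal matrix $Q$ of order $w$ with $O(w\log(2k))$ nonzeros. The stage $R=QV$ contains the rows of $G$, and $R^TR=V^TV$ is diagonal.

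For (b), cut the rows of $U$ into pieces with at most $\ell$ nonzeros and normalize them. This gives a matrix $U_1$ with $w_1\le p+w/\ell$ orthonormal rows. The first stage is $U_1V$, of size $O(\ell w)$. Consider a row that has $k_1\le k$ pieces. Join its pieces in pairs, normalizing again, for $t=\lceil\log\log(2k)\rceil$ rounds; an unpaired piece waits without being copied. Each round, done for all rows at once, is a stage with orthonormal rows that have two nonzeros each. Our row creates fewer than $k_1$ variables in these rounds. If one piece remains, it is the required component of $Gx$. Otherwise at most $\min\{k_1,2k_1/2^t\}$ pieces remain, and the component is a combination of them with a unit coefficient vector. A last stage, given by Lemma \ref{haar}, computes it with memory at most $k_1$ and size $O(k_12^{-t}\log(2k))=O(k_1)$. The total memory is at most $3w_1$.
\end{proof}

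\section{Results for elliptic and diagonally dominant matrices}

Our first class of matrices comes from $-\operatorname{div}(\mathbf a\nabla u)=f$ with homogeneous Dirichlet conditions, on a bounded Lipschitz polyhedral domain $\Omega\subset\R^d$, $d\le3$. The coefficient $\mathbf a$ is symmetric, measurable, bounded and uniformly positive definite. A fixed simplicial mesh with an interior vertex is refined uniformly $L$ times, preserving shape regularity. We number the levels from the finest, $l=0$, to the coarsest, $l=L$. Level $l$ has $n_l\asymp2^{d(L-l)}$ interior nodes, and $n=n_0$.

With $h=2^{-L}$, let $A$ be $h^{2-d}$ times the stiffness matrix of linear elements on level $0$. Then $A$ has a bounded number of nonzeros per row, $a_{ii}\asymp1$, $\|A\|\le C$, and $\kappa(A)\asymp4^L\asymp n^{2/d}$. The 2D and 3D finite difference Poisson matrices on dyadic grids are special cases. In Sections 3.1 and 3.2, $A$ is such a matrix, and constants may depend on $\Omega$, the coarsest mesh, and the bounds on $\mathbf a$.

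For $i\le l$, let $T_{l,i}$ be $2^{-d(l-i)/2}$ times the transpose of the interpolation matrix from level $l$ to level $i$. Then $T_{l,i}T_{i,0}=T_{l,0}$. The matrix $T_{l,i}$ is nonnegative, with at most $d+1$ nonzeros per column and at most $C2^{d(l-i)}$ per row, and $\|T_{l,i}\|^2\le\|T_{l,i}\|_1\|T_{l,i}\|_\infty\le C$. The preconditioner of Bramble, Pasciak and Xu \cite{BPX} is
\begin{equation}\label{bpx}
M=\sum_{l=0}^L4^l\,T_{l,0}^TT_{l,0},
\end{equation}
and the eigenvalues of $MA$ lie in an interval $[c,C]$ independent of $L$; see \cite{BornYs,Oswald}.

\subsection{Elliptic problems}

We begin with preconditioners in which every row is short.

\begin{theorem}\label{rows}
For each $0<\delta<1$ there are constants $s_0$ and $C$ with the following property. If $s_0\le s\le n$, there is an SPD matrix $X$ with at most $s$ nonzeros in each row such that
\[
\iter(X,\epsilon)\le C\,\frac{\log n}{\log s}\,\log(1/\epsilon),\qquad \kappa(XA)\le C\kappa(A)^{1+\delta}.
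\]
\end{theorem}
\begin{proof}
For an integer $1\le k\le L$, let $D=\lfloor L/k\rfloor$ and $y_j=T_{jk,(j-1)k}\,y_{j-1}$. Let $B$ be block diagonal, with blocks
\[
B_j=\sum_{l=jk}^{\min\{jk+k-1,\,L\}}4^l\,T_{l,jk}^TT_{l,jk},\qquad j=0,\dots,D.
\]
This is a convex scheme for (\ref{bpx}), with $m\le C2^{-dk}n$, $\rho\le C$ and $\|B\|\le C4^L$. Scaling $A$ to unit diagonal changes only the constants.

Each row of the matrix $\mathcal X$ in (\ref{bigX}) has $O(2^{dk})$ nonzeros, and each row of $X$ collects at most two rows of $\mathcal X$. So $X$ has at most $C_12^{dk}$ nonzeros per row, where we enlarge $C_1$ so that $n\le C_12^{dL}$. Choose the largest $k$ with $C_12^{dk}\le s$, and set $\eta=2^{-\delta k/3}$. If $s_0$ is large, then $c\log s\le k\le L$, $m\le n^2/\nnz(A)$, $\eta\le1/16$ and $\gamma\le\eta^{-2}$. Consequently
\[
\Lambda\le C4^L\eta^{-5D}\le C4^{(1+\delta)L},
\]
and both claims follow from Lemma \ref{indep}(a) and Theorem \ref{spectrum}.
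\end{proof}

Long rows remove the dependence on the mesh. Let $\log^{(j)}$ be the $j$-fold iterate of $x\mapsto\max\{1,\log x\}$, and let $\log^*n$ be the least $j\ge1$ with $\log^{(j)}n=1$.

\begin{theorem}\label{meshind}
For every $j\ge1$ there is an SPD matrix $X$ with
\[
\nnz(X)\le Cn\log^{(j)}n,\qquad\iter(X,\epsilon)\le Cj\log(1/\epsilon),
\]
where $C$ does not depend on $j$ or $n$. In particular, $O(n)$ nonzeros suffice for $O(\log^*n\,\log(1/\epsilon))$ iterations.
\end{theorem}
\begin{proof}
Let $t_*$ be a large constant. If $L\le t_*$, take $X=M$. Otherwise set $t_0=L$ and $t_{i+1}=\lceil(3/d)\log t_i\rceil$, stopping at the first index $J$ for which $t_J\le t_*$ or $J=2j+2$. For $i<J$ we have
\[
t_i>t_*,\qquad t_{i+1}\le t_i/2,\qquad t_i^3\le2^{dt_{i+1}}\le2^dt_i^3 .
\]

The first stage computes $T_{t_J,0}\,r$, and the terms $l<t_J$ of (\ref{bpx}) form the leading $n\times n$ block of $B$. This takes memory $n_{t_J}\le Cn/t_*^3$ and size $O(n2^{dt_J})$. If $t_J\le t_*$, that size is $O(n)$. Otherwise $J=2j+2$. As $t_*$ is large, we then have $t_0\le n$, and also $t_{i+2}\le\log t_i$ and $t_{i+1}^3\le t_i$ for $i\le2j$. Hence
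\[
2^{dt_J}\le2^dt_{2j+1}^3\le2^dt_{2j}\le2^d\log^{(j)}n .
\]

Next, for $i=J-1,\dots,0$, apply Lemma \ref{long}(a) to $x=T_{t_{i+1},0}\,r$ and to the matrix that stacks $T_{l,t_{i+1}}$ for $t_{i+1}<l\le t_i$. This matrix has at most $(d+1)t_in_{t_{i+1}}\le Cn/t_i^2$ nonzeros, and at most $C2^{dt_i}$ in each row. The stage therefore takes memory and size at most $Cn/t_i$, and the sum over $i$ is at most $Cn/t_*$, with $C$ independent of $t_*$.

The components of $T_{l,0}\,r$ are now variables for all $l\ge t_J$, so the remaining terms of (\ref{bpx}) are diagonal entries of $B$. The depth is at most $2j+3$, and the memory is at most $n^2/\nnz(A)$ if $t_*$ is large. Theorem \ref{main} completes the proof.
\end{proof}

\subsection{Lower bounds in the positive definite cone}

We now determine how far a sparse SPD matrix can reduce the condition number. No assumption is made on its pattern.

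\begin{theorem}\label{lower}
For $1\le s\le n$,
\[
\inf\{\kappa(XA):\ X\text{ is SPD},\ \nnz(X)\le sn\}\ \asymp\ (n/s)^{2/d}.
\]
\end{theorem}
\begin{proof}
The sum $X$ of the terms $l\le k$ in (\ref{bpx}) has $O(2^{dk})$ nonzeros per row, and it equals $I$ for $k=0$. Since $T_{l,0}=T_{l,k}T_{k,0}$ for $l>k$, we have $X\preceq M\preceq C4^{L-k}X$. This proves the upper bound.

For the lower bound, put $\alpha=2/d>1/2$ and $\kappa=\kappa(XA)$, and scale $X$ so that $A^{-1}/\kappa\preceq X\preceq A^{-1}$. The $k$-th smallest eigenvalue of $A$ is at least $c(k/n)^\alpha$. Indeed, Galerkin eigenvalues dominate those of the differential operator, which are at least $ck^\alpha$, and the mass matrix is spectrally equivalent to $h^dI$. By interlacing, every principal submatrix $Y$ of $X$ with $\|Y\|=t$ satisfies
\begin{equation}\label{frob}
\|Y\|_F^2\le\int_0^\infty\min\{t,C(n/x)^\alpha\}^2\,dx=C_2\,n\,t^{2-1/\alpha}.
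\end{equation}

Start with the principal submatrix $Y$ on the rows of $X$ that have at most $2s$ nonzeros. There are at least $n/2$ of them. With $t=\|Y\|$, delete every index whose row in $Y$ has squared norm above $t^2/(8s)$. By (\ref{frob}), at most $8C_2snt^{-1/\alpha}$ indices are deleted. By the Cauchy--Schwarz inequality, the remaining symmetric matrix has absolute row sums at most $t/2$, so its norm is at most $t/2$. Repeat this as long as the norm exceeds $C_3s^\alpha$. The total number of deleted indices is at most
\[
\frac{8C_2C_3^{-1/\alpha}}{1-2^{-1/\alpha}}\,n\le\frac n4
\]
if $C_3$ is large. We are left with at least $n/4$ indices, whose indicator vector $\chi$ satisfies $\chi^TX\chi\le C_3s^\alpha n$.

Let $\phi_i$ be the distance from node $i$ to $\partial\Omega$. Since the distance function is Lipschitz and vanishes on $\partial\Omega$, we have $\phi^TA\phi\le Ch^2n$. For every $t>0$, at most $Ctn$ interior nodes have $\phi_i\le t$, and so $\phi^T\chi\ge cn$. Therefore
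\[
\kappa\,C_3s^\alpha n\ \ge\ \chi^TA^{-1}\chi\ \ge\ \frac{(\phi^T\chi)^2}{\phi^TA\phi}\ \ge\ cn^{1+\alpha},
\]
which is the required bound.
\end{proof}

Hence the bounded gain observed in \cite{ChehabRaydan} at a fixed level of fill-in is unavoidable. It also follows that the iteration count of Theorem \ref{rows} has the best possible order in $n$ and $s$.

\begin{corollary}\label{optimal}
If $X$ is SPD with at most $s\ge2$ nonzeros in each row, then $\iter(X,1/2)\ge c\log n/\log s$.
\end{corollary}
\begin{proof}
Let $k=\iter(X,1/2)\ge1$, and write the polynomial given by (\ref{poly}) as $1-\lambda q(\lambda)$. The matrix $Y=q(XA)X$ is symmetric, and the spectrum of $YA$ lies in $[1/2,3/2]$. So $Y$ is SPD and $\kappa(YA)\le3$. Since $Y$ has at most $(Cs)^k$ nonzeros per row, Theorem \ref{lower} gives $(Cs)^k\ge cn$.
\end{proof}

\begin{remark}
The cosine does not detect our preconditioners either. Since $\|XA\|_F^2$ is at least the sum of the squared eigenvalues, Theorem \ref{spectrum} gives $\cos(XA,I)\le\sqrt{m/n}+2(b/\Lambda)\sqrt{n/m}$. For the matrices of Theorem \ref{rows}, with $s$ fixed and $n$ large, this is $O(s^{-1/2})$, whereas $\cos(A,I)\ge c$. For large $s$, the cosine thus rates them below no preconditioner at all.
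\end{remark}

The obstruction in Theorem \ref{lower} is caused by definiteness. A penalty with the opposite sign removes it, while keeping the symmetry.

\begin{theorem}\label{indefinite}
There is a symmetric matrix $X$ with $O(n\log n)$ nonzeros such that every eigenvalue of $XA$ is real and satisfies $c\le|\lambda|\le C$.
\end{theorem}
\begin{proof}
Choose a constant $k$ with $m=\sum_{l>k}n_l\le n^2/\nnz(A)$. Write (\ref{bpx}) as $M=M_0+G^TG$, where $G$ stacks $2^lT_{l,0}$ for $l>k$. Then $\nnz(M_0)=O(n)$, $\nnz(G)=O(nL)$ and $\|GA^{1/2}\|^2\le b$. By Lemma \ref{indep}(a) there is an $n\times m$ matrix $E$ with one nonzero per column and $E^TAE=I$. Set $\tau=3\sqrt b$, $K=\tau E^T-G$, and
\[
X=M-K^TK=M_0+\tau(EG+G^TE^T)-\tau^2EE^T .
\]
The matrix $A^{1/2}K^TKA^{1/2}$ has $m$ eigenvalues in $[4b,16b]$, and the others vanish. By Weyl's inequalities, the spectrum of $XA$ lies in $[-16b,-3b]\cup[a,b]$.
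\end{proof}

\subsection{Diagonally dominant matrices}

From here on $A$ is any positive definite SDD matrix, and $\bar A$ is its scaling to unit diagonal. The next lemma replaces (\ref{bpx}). Its construction is the sparsified Cholesky factorization of Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS}. We include a proof because we need the bounds (ii) and (iii).

We rely on two known facts. Schur complements of positive definite SDD matrices are SDD; see, e.g., \cite{KLPSS}. Also, if $\Sigma=\sum_iv_iv_i^T$ is SPD of order $n$ and $\delta^{-2}>1$ is an integer, then there are weights $w_i\ge0$, at most $n/\delta^2$ of them nonzero, with $(1-\delta)^2\Sigma\preceq\sum_iw_iv_iv_i^T\preceq(1+\delta)^2\Sigma$ \cite[Theorem 3.1]{BSS}.

\begin{lemma}\label{chain}
There are dimensions $1\le n_l\le2^{-l/50}n$ for $0\le l\le L$, with $n_0=n$, matrices $T_l\in\R^{n_l\times n_{l-1}}$ of full row rank, and nonnegative diagonal matrices $\Delta_l$ with the following properties. Here $T_{l,i}=T_l\cdots T_{i+1}$, and the constants are absolute.

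{\rm(i)} For $M=\sum_{l=0}^LT_{l,0}^T\Delta_lT_{l,0}$, the eigenvalues of $M\bar A$ lie in $[c,C]$.

{\rm(ii)} Each column of $T_l$ has at most $2^{C\log^2(l+1)}$ nonzeros.

{\rm(iii)} $\|\,|T_{l,i}|\,\|\le C$ and $\|\Delta_l\|\le Cn\kappa(A)$.
\end{lemma}
\begin{proof}
Put $\delta_l=(l+2)^{-2}$ and $\Sigma_0=A$. Suppose that $\Sigma_l$ is a positive definite SDD matrix of order $n_l$. It is a sum of terms $vv^T$, with $v$ a multiple of some $e_i$ or $e_i\pm e_j$. Hence there is an SDD matrix $A_l$ with
\[
(1-\delta_l)^2\Sigma_l\preceq A_l\preceq(1+\delta_l)^2\Sigma_l,\qquad\nnz(A_l)\le4n_l/\delta_l^2 .
\]
At least half of its rows have at most $8/\delta_l^2$ nonzeros. Among them, Lemma \ref{indep}(b) with $q=5$ selects a set $\cF=\cF_l$ of at least $n_l/50$ indices. If its complement $\cC$ is empty, we stop and put $L=l$. Otherwise $\Sigma_{l+1}$ is the Schur complement of $A_l$ on $\cC$.

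Write $(A_l)_{\cF\cF}=Y+N$, where $Y$ is diagonal and $N_{ii}=\sum_{j\in\cF\setminus\{i\}}|(A_l)_{ij}|$. By diagonal dominance, $0\preceq N\oplus0\preceq A_l$. The matrix $J=-Y^{-1}N$ satisfies $\|J\|_\infty\le(2/5)/(4/5)=1/2$. The matrix $H=-(Y+N)^{-1}(A_l)_{\cF\cC}$ satisfies $\|H\|_\infty\le1$: if $v=Hu$ and $|v_i|$ is maximal, row $i$ of the defining equation gives $Y_{ii}|v_i|\le\sum_{j\in\cC}|(A_l)_{ij}|\,\|u\|_\infty\le Y_{ii}\|u\|_\infty$. With $k=1+\lceil\log(1/\delta_l)\rceil$, define
\[
\widetilde H=(I-J^k)H=-\sum_{i<k}J^iY^{-1}(A_l)_{\cF\cC},\qquad P_{l+1}\,g=g_\cC+\widetilde H^Tg_\cF .
\]
Then $P_{l+1}$ has full row rank, and each of its columns has at most $(8/\delta_l^2)^k$ nonzeros and absolute sum at most $1+\delta_l$.

The eigenvalues $\nu$ of $Y^{-1}N$ lie in $[0,1/2]$, so $\nu^{2k}(1+\nu)\le3\cdot4^{-k}\nu\le\delta_l^2\nu$. Expanding in a $Y$-orthonormal eigenbasis, and then using $N\oplus0\preceq A_l$, we obtain
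\[
\|(H-\widetilde H)u\|_{Y+N}^2\le\delta_l^2\,(Hu)^TN(Hu)\le\delta_l^2\,\|u\|_{\Sigma_{l+1}}^2 .
\]
The quadratic form of $A_l$ at $(v,u)$ is $\|v-Hu\|_{Y+N}^2+\|u\|_{\Sigma_{l+1}}^2$. By the triangle inequality, replacing $H$ by $\widetilde H$ multiplies it by a factor between $(1-\delta_l)^2$ and $(1+\delta_l)^2$. Passing to inverses, the quotient of $g^T\Sigma_l^{-1}g$ by
\[
g_\cF^T(Y+N)^{-1}g_\cF+(P_{l+1}g)^T\Sigma_{l+1}^{-1}(P_{l+1}g)
\]
lies between $(1-\delta_l)^4$ and $(1+\delta_l)^4$. For $l=L$ the second term is absent. The sum of the $\delta_l$ is bounded, and each $\cF_l$ is $(1/5)$-independent for $A_l$. Therefore, with $g_l=P_l\cdots P_1g$,
\begin{equation}\label{equiv}
g^TA^{-1}g\asymp\sum_{l=0}^L\sum_{i\in\cF_l}\frac{(g_l)_i^2}{(A_l)_{ii}} .
\end{equation}

It remains to rescale. Let $\mu_0$ be the vector of diagonal entries of $A$, and set
\[
\mu_l=|P_l|\,\mu_{l-1},\qquad Z_l=\diag(\mu_l)^{1/2},\qquad T_l=Z_l^{-1}P_lZ_{l-1}.
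\]
Let $(\Delta_l)_{ii}=(\mu_l)_i/(A_l)_{ii}$ for $i\in\cF_l$, and zero otherwise. Then (i) is (\ref{equiv}) for $g=Z_0r$, and (ii) follows from the column count of $P_l$. The Cauchy--Schwarz inequality gives $(|T_l|x)_i^2\le\sum_j|(P_l)_{ij}|x_j^2$. Hence $\|\,|T_l|\,\|^2\le1+\delta_{l-1}$, which bounds all the products. Finally, the entries of $\mu_l$ sum to at most $C\operatorname{trace}(A)$, and $\lambda_{\min}(A_l)\ge c\lambda_{\min}(A)$ because taking a Schur complement does not decrease the smallest eigenvalue. This proves (iii).
\end{proof}

\begin{theorem}\label{sdd}
Let $A$ be a positive definite SDD matrix of order $n\ge4$.

{\rm(a)} Whatever the number of nonzeros of $A$, there is an SPD matrix $X$ with $\nnz(X)\le Cn$, $\kappa(XA)\le n^{1+o(1)}\kappa(A)$, and
\[
\iter(X,\epsilon)\le C\log(n\kappa(A))\,\log(1/\epsilon),
\]
where $C$ is an absolute constant.

{\rm(b)} If $\nnz(A)\le C_0n$, there is an SPD matrix $X$ with $\nnz(X)\le Cn$ and
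\[
\iter(X,\epsilon)\le C(\log\log n)^3\log(1/\epsilon),
\]
where $C$ depends only on $C_0$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large, since otherwise $X=A^{-1}$ will do. Fix $0<\sigma\le1$. We construct a convex scheme for the matrix $M$ of Lemma \ref{chain} with
\begin{equation}\label{goal}
m\le\sigma n,\quad S=O(n),\quad D=O((\log\log n)^3),\quad\rho=O(\sqrt{\log n}),\quad\|B\|=O(n\kappa(A)),
\end{equation}
where the implied constants depend only on $\sigma$. Note that $L=O(\log n)$. Levels beyond $L$ are regarded as empty, and $l_0$ denotes a large integer depending only on $\sigma$.

The matrices $T_{l,0}$ with $l\le l_0$ have $w=O(n)$ nonzeros in total, by (ii). Choose a constant $\ell$ with $w/\ell\le\sigma n/18$. For each row of a level $l<l_0$ that has at most $\ell$ nonzeros, put the corresponding rank-one term of $M$ in the leading block of $B$. This block has at most $\ell w$ nonzeros, and its norm is $O(n\kappa(A))$ by (iii). At most $n_{l_0}+w/\ell$ rows remain, and we apply Lemma \ref{long}(b) to them with $x=r$. This takes $O(\log\log n)$ stages, size $O(n)$, and memory at most $3n_{l_0}+\sigma n/3\le2\sigma n/3$.

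The coarser levels are computed in groups. Set $l_{i+1}=l_i+\lfloor c_1l_i/\log^2l_i\rfloor$, with a small absolute constant $c_1$. For $l_i<L$, let $G_i$ stack the matrices $T_{l,l_i}$ with $l_i<l\le l_{i+1}$. By (ii), each of these matrices has at most
\[
2^{C(l_{i+1}-l_i)\log^2(2l_i+1)}\le2^{l_i/200}
\]
nonzeros per column. As $l_0$ is large,
\[
w_i=\nnz(G_i)\le l_i\,2^{l_i/200}\,2^{-l_i/50}n\le2^{-l_i/100}n .
\]
For $i=0,1,\dots$, apply Lemma \ref{long} to $G_i$ and $x=T_{l_i,0}\,r$. Use part (a) if $2^{l_i/200}\ge\log(2n)$, and part (b) with $\ell=1$ otherwise. In both cases the memory is at most $6w_i$ and the size is $O(2^{-l_i/200}n)$. Together, the groups take memory at most $\sigma n/3$ and size $O(n)$.

It takes $O(\log^2l_i)$ groups to double $l_i$, so there are $O(\log^3t)$ groups with $l_i\le t$. Thus there are $O((\log\log n)^3)$ groups in all. Only $O((\log\log\log n)^3)$ of them use part (b), with $O(\log\log n)$ stages each. This gives the bound on $D$. Each matrix $G$ to which Lemma \ref{long} was applied has $\|\,|G|\,\|\le C\sqrt{L+1}$ by (iii), which gives the bound on $\rho$. All terms of $M$ outside the leading block are now diagonal entries of $B$, taken from the $\Delta_l$. Hence (\ref{goal}) holds.

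For (a), take $\eta=1/16$ and $\sigma=1/256$, and obtain $\cI$ from Lemma \ref{indep}(b) with $q=16$. Since $\|\bar A\|\le2$, we have $\gamma^{2D}=2^{O((\log\log n)^4)}$, and so $\Lambda\le n^{1+o(1)}\kappa(A)$. Theorem \ref{spectrum} and Remark \ref{scaling} give the result. For (b), take $\sigma=1/C_0$ and use Theorem \ref{main}.
\end{proof}

\begin{remark}
Theorem \ref{main} does not require diagonal dominance. Part (b) therefore extends to every sparse SPD matrix that, after a diagonal scaling, is spectrally equivalent to an SDD matrix, with $C$ depending also on the equivalence constants. This covers sparse symmetric M-matrices. It also covers linear elements on arbitrary shape-regular meshes with an elementwise constant scalar coefficient, uniformly in the jumps of the coefficient; see \cite{BHV}.
\end{remark}

\section{Final remarks}

A single sparse SPD matrix can give PCG nearly the convergence rate of a multilevel method, both for elliptic problems and for diagonally dominant matrices. For elliptic problems such a matrix must leave the condition number large, so reducing the condition number is too narrow a goal for this class of preconditioners. The constructions are deterministic and take polynomially many arithmetic operations.

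The results describe what unfactored inverse preconditioners can achieve. They start from a multilevel method and do not improve on its operation count. We have made neither numerical experiments nor a rounding error analysis. Our iteration bounds use only intervals that contain the spectrum, which is the form suited to the finite precision theory of \cite{Green89}, but the working precision must grow with $\log\Lambda$. In Theorem \ref{rows} and Theorem \ref{sdd}(a), $\log\Lambda$ is $O(\log(n\kappa(A)))$. The penalties used in Theorems \ref{universal}, \ref{meshind} and \ref{sdd}(b) can be much larger.

Two questions remain open. The first is whether the factors $\log^*n$ and $(\log\log n)^3$ can be lowered while keeping $O(n)$ nonzeros. The second is whether some merit function that rewards two clusters would allow a gradient-type method to find such preconditioners directly from $A$.

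\end{document}
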